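# Canonicity of AND/OR Multi-Valued Decision Diagrams (AOMDDs) without Unique Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mateescu, Dechter and Marinescu showed that, once a pseudo tree is fixed, a graphical model has exactly one *AND/OR Multi-Valued Decision Diagram* (AOMDD). They use one proof for constraint networks and another for weighted models, and each must show that a function determines its independent factors. We give a single short proof that does not need this step. We apply the usual induction for ordered decision diagrams to *weighted lists* of meta-nodes. Conditioning such a list on its earliest variable loses no information, because the pseudo tree tells which meta-nodes came from below that variable. The argument covers constraint, probabilistic and cost networks together. It also gives minimality, independence from the order of the reduction steps, and the size bound in terms of semantic treewidth.

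## 1. Introduction

This paper gives a simpler proof that AOMDDs are canonical. The result is the main theorem of Mateescu, Dechter, and Marinescu (2008), stated as their Theorem 6 for constraint networks and their Theorem 7 for weighted models. We build on two things: (1) the canonicity argument for ordered decision diagrams and (2) the AND/OR representation of graphical models.

### 1.1 Ordered Decision Diagrams

A Boolean function has just one reduced ordered binary decision diagram (OBDD) for a given variable order (Bryant, 1986), and the same holds over multi-valued domains (Srinivasan, Kam, Malik, & Brayton, 1990). The proof is an induction on the variables. A function determines its restrictions to the values of the first variable, these determine their own diagrams, and those diagrams can be put together in only one way.

### 1.2 AND/OR Decision Diagrams

In an AND/OR graph (Dechter & Mateescu, 2007), a value of a variable leads to a list of nodes, one for each independent subproblem, and the list represents the product of their functions. An induction that descends into the subproblems separately must recover the factors from the product. Mateescu et al. (2008) do this with a unique decomposition lemma for relations. The lemma is false for real weights, so weighted models require a second argument.

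### 1.3 Lists in Place of Factors

We never separate the subproblems. The induction follows a linear order that extends the pseudo tree, and its subject is a whole list together with a weight. Conditioning on a variable $X$ replaces at most one member of the list by its children. To undo this, it suffices to look at labels: the children are exactly the members whose variables lie below $X$.

The contributions are:

1. We show that a reduced weighted list can be read back from its cofactors (Proposition 3). This takes the place of both decomposition arguments.
2. We derive canonicity and minimality for constraint networks and weighted models by one induction (Theorem 1). It uses no sums over assignments and has no separate case for the zero function.

Section 2 fixes notation, and Section 3 reviews AOMDDs and their reduction rules. Section 4 contains the new step, and Section 5 states the theorem. Section 6 discusses related work and Section 7 concludes. The appendix holds the proofs, which rely on no outside results.

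## 2. Preliminaries

**Notations** The variables $\mathbf X=\{X_1,\dots,X_n\}$ have finite nonempty domains $D_X$ of size at most $k$. We fix a rooted tree $\mathcal T$ on $\mathbf X$ and number the variables so that ancestors come first. A variable is *below* $X$ if it is a proper descendant of $X$. Two variables are *comparable* if they are equal or one is below the other. All functions are viewed as functions of a full assignment $x$, and $f|_{X=a}$ is $f$ with $X$ set to $a$.

### 2.1 Weights

Weights come from a set $K$ consisting of a commutative group, written multiplicatively, and an additional absorbing element $0$. For each variable $X$, some nonzero vectors of $K^{D_X}$ are designated *normal*, subject to one requirement:

> **(N)** Every nonzero vector equals $c\cdot v$ for exactly one pair of a weight $c\neq0$ and a normal vector $v$.

This holds for each of the usual combination operators.

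- *Join (constraint networks).* Here $K=\{0,1\}$, every nonzero vector is normal, and $c=1$.
- *Product (e.g., belief networks).* Here $K=\mathbb R_{\ge0}$, a vector is normal if its entries add up to 1, and $c$ is the sum of the entries of the given vector.
- *Sum (cost networks).* The group is $(\mathbb R,+)$ and the absorbing element is $+\infty$. A vector is normal if its finite entries add up to 1, which exactly one common shift achieves.

### 2.2 Graphical Models

DEFINITION **1 (graphical model, pseudo tree)** *A graphical model $\mathcal M$ is a finite family of $K$-valued functions, each with a scope contained in $\mathbf X$. It represents their product $F_{\mathcal M}$, and two models are* equivalent *if these products are equal. The model* accepts *$\mathcal T$ as a pseudo tree if any two variables in the same scope are comparable.*

DEFINITION **2 (context, width)** *Let $\mathcal M$ accept $\mathcal T$. The* context *of $X$ is the set of proper ancestors of $X$ that share a scope with $X$ or with a variable below $X$. The* width *$w_{\mathcal T}(\mathcal M)$ is the largest size of a context. The* semantic treewidth *$sw_{\mathcal T}(\mathcal M)$ is the least width of an equivalent model that accepts $\mathcal T$.*

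This width is the induced width relative to a pseudo tree of Dechter and Mateescu (2007).

## 3. Overview of AOMDDs

We recall the data structure of Mateescu et al. (2008). The only change is notational: a weight and the list of children that goes with it are treated as one object.

### 3.1 Arcs and Meta-Nodes

DEFINITION **3 (arc, meta-node, diagram)**

1. *An* arc *is a pair $(c,L)$, where $c\in K$ and the* list *$L$ is a set of meta-nodes with pairwise incomparable variables. An arc of weight $0$ has an empty list, and the notation $(0,L)$ always means $(0,\emptyset)$.*
2. *A* meta-node *$u$ has a variable $X$ and an arc $(w_a,M_a)$ for each $a\in D_X$. The variables of the members of $M_a$ are below $X$. We call $u$ an $X$-node.*
3. *A* diagram *along $\mathcal T$ is a root arc together with the meta-nodes reachable from it.*

Arcs and meta-nodes represent functions according to

$$f_{(c,L)}=c\prod_{u\in L}f_u,\qquad\qquad f_u(x)=f_{(w_a,M_a)}(x)\quad\text{when } x \text{ gives } X \text{ the value } a.$$

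A diagram represents the function of its root arc, whose weight is the root constant. The two terminals are left implicit. An arc of weight $0$ points to the terminal **0**, and any other arc with an empty list points to the terminal **1**.

In a tree, a variable that is incomparable with $X$ is also incomparable with every variable below $X$. Hence:

> **(S)** Let $u$ be an $X$-node in a list $L$, and let $M$ be the list of one of its arcs. Then $(L\setminus\{u\})\cup M$ is a list. The union is disjoint, and $M$ consists of exactly those members whose variables are below $X$.

DEFINITION **4 (AOMDD)** *A meta-node is* redundant *if all its arcs are equal, and* normal *if its weight vector $(w_a)_a$ is normal. Two distinct meta-nodes are* isomorphic *if they have the same variable and the same arc for each value. An* AOMDD *is a diagram whose meta-nodes are normal, nonredundant and pairwise nonisomorphic.*

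For real weights this is Definition 26 of Mateescu et al. (2008). For constraint networks it is their Definition 23. Normality adds nothing in that case, since a meta-node whose weights are all $0$ is redundant.

### 3.2 Building and Reducing a Diagram

The two propositions of this subsection are routine, and serve to show that an AOMDD exists and can be reached from any diagram. The first describes the context minimal graph of Dechter and Mateescu (2007).

**Proposition 1** *If $\mathcal M$ accepts $\mathcal T$, then $F_{\mathcal M}$ is represented by a diagram along $\mathcal T$ with at most $n\,k^{w_{\mathcal T}(\mathcal M)}$ meta-nodes.*

A diagram is reduced by the following rules. Meta-nodes that become unreachable are discarded.

- *Redundancy.* If all arcs of $u$ equal $(d,M)$, replace every arc $(c,L)$ with $u\in L$ by $(cd,(L\setminus\{u\})\cup M)$.
- *Isomorphism.* If $u$ and $u'$ are isomorphic, replace $u$ by $u'$ in every list.
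- *Normalization.* If the weight vector of $u$ is nonzero and not normal, write it as $d\cdot v$ by (N). Give $u$ the weights $v$, and multiply by $d$ the weight of every arc whose list contains $u$.

**Proposition 2** *The rules preserve the represented function and create no meta-nodes. Every sequence of rule applications is finite, and a diagram to which no rule applies is an AOMDD.*

## 4. Arcs Are Determined by Their Cofactors

To compare different diagrams, we name each meta-node by its content, as a hash table of nodes does. Working bottom up, the *name* of a meta-node is the expression $(X,(w_a,M_a)_a)$, with the children replaced by their names.

In an AOMDD, distinct meta-nodes have distinct names. Otherwise, take two with the same name whose variable is as late as possible. Their children with equal names coincide, so the two are isomorphic, a contradiction.

We may therefore identify the meta-nodes of every AOMDD with their names. From now on a meta-node is determined by its variable and its arcs, and two AOMDDs with equal root arcs are the same up to isomorphism.

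Call an arc *reduced* if every meta-node reachable from it is normal and nonredundant. For $1\le i\le n+1$, let $\mathcal R_i$ be the set of reduced arcs whose lists use only the variables $X_i,\dots,X_n$. Thus $\mathcal R_1$ contains the root arc of every AOMDD, and $\mathcal R_{n+1}$ consists of the arcs $(c,\emptyset)$.

DEFINITION **5 (cofactor of an arc)** *Let $e=(c,L)\in\mathcal R_i$ with $i\le n$, and let $a$ be a value of $X_i$. If $L$ contains no $X_i$-node, put $e|a=e$. Otherwise $L$ contains exactly one, say $u$ with arcs $(w_a,M_a)$, and we put*

$$e|a=\bigl(c\,w_a,\ (L\setminus\{u\})\cup M_a\bigr).$$

**Example 1** *Let $\mathcal T$ have root $A$ with children $B$ and $D$, and let $C$ be the child of $B$. Take a $C$-node $v$, a $D$-node $z$, and the $B$-node $u$ with arcs $(\frac14,\{v\})$ and $(\frac34,\emptyset)$. The cofactors of $e=(8,\{u,z\})$ on $B$ are*

$$(2,\{v,z\})\qquad\text{and}\qquad(6,\{z\}).$$

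*We can read $e$ back from them. They differ, so $e$ contains a $B$-node. Normalizing $(2,6)=8\cdot(\frac14,\frac34)$ gives the weights. Since $C$ is below $B$, the meta-node $v$ is a child of the $B$-node. Since $D$ is not, $z$ belongs to the list of $e$.*

The same reading works in general.

**Proposition 3** *Let $e\in\mathcal R_i$ with $i\le n$.*

*(a) Each cofactor $e|a$ belongs to $\mathcal R_{i+1}$ and represents $f_e|_{X_i=a}$.*

*(b) No other arc of $\mathcal R_i$ has the same family of cofactors $(e|a)_a$.*

## 5. AOMDDs Are Unique and Minimal

With Proposition 3, the induction of Section 1.1 applies directly to arcs.

THEOREM **1 (canonicity and minimality)** *Let $\mathcal M$ be a graphical model that accepts $\mathcal T$.*

*(a) Up to isomorphism, exactly one AOMDD along $\mathcal T$ represents $F_{\mathcal M}$.*

*(b) Starting from any diagram along $\mathcal T$ for $F_{\mathcal M}$, exhaustive application of the rules, in any order, ends in this AOMDD.*

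*(c) No diagram along $\mathcal T$ for $F_{\mathcal M}$ has fewer $X$-nodes than this AOMDD, for any variable $X$. None has fewer meta-nodes in total, whether or not the terminals are counted.*

**Corollary 1** *Equivalent graphical models that accept $\mathcal T$ have the same AOMDD along $\mathcal T$. If $\mathcal M$ is one of them, this AOMDD has at most $n\,k^{sw_{\mathcal T}(\mathcal M)}$ nonterminal meta-nodes.*

Taking $K=\{0,1\}$ gives Theorem 6 and Corollary 1 of Mateescu et al. (2008). Taking real weights gives their Theorem 7, along with minimality in the weighted case. The size bound is their Proposition 7.

## 6. Related Work

Earlier work falls into two groups: (1) canonicity proofs for diagrams with decomposition and (2) the sources of the techniques used here.

In group (1), the closest work is that of Mateescu et al. (2008). For constraint networks they prove unique decomposition over a partition of the variables (their Proposition 6) and induct on the depth of the pseudo tree. They then glue the isomorphisms of the subdiagrams, checking that the result is well defined and bijective. For weighted models, where the theorem was announced by Mateescu and Dechter (2007), they identify weights with marginal sums and separate sibling branches by a chain of inequalities. None of these steps occurs in our proof.

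Avoiding marginals has a further benefit. Once redundant meta-nodes are removed, weights and marginals differ by factors that account for the skipped variables.

**Example 2** *Let $B$ be the child of $A$, both binary. Let $F$ be $0$ at $A=B=1$ and $1$ elsewhere, with $K=\mathbb R_{\ge0}$. The AOMDD has root arc $(2,\{u\})$. The $A$-node $u$ has arcs $(\frac12,\emptyset)$ and $(\frac12,\{v\})$, and the $B$-node $v$ has weights $(1,0)$. However, the total weight of $F$ is $3$, and the normalized marginal of $A$ is $(\frac23,\frac13)$.*

A proof by marginals has to track these factors. Proposition 3 uses only (N), so they never arise.

Lai, Liu, and Yin (2014) obtain canonical Boolean diagrams with conjunction nodes. Their argument also rests on a decomposition result, the uniqueness of the finest conjunctive decomposition, which they derive from prime implicates. It does not treat weights. Jaeger (2004) gave an earlier canonicity result for probabilistic decision graphs, relative to a forest on the variables. Capelli, Choi, Mengel, Muñoz, and Van den Broeck (2026) prove canonicity of tree decision diagrams by matching nodes with subfunctions, and de Colnet and Szeider (2026) give an algebraic generalization. Those structures are built on vtrees and differ from AOMDDs. To match AOMDD meta-nodes with subfunctions in the same way, one must assign a function to each branch of a product, which is the step we avoid.

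In group (2), the induction is that of Bryant (1986), and naming nodes by content is the unique table of BDD packages (Brace, Rudell, & Bryant, 1990). Normalizing arc weights to obtain canonicity is standard for linear orders (Lai & Sastry, 1992; Ossowski & Baier, 2006; Fargier, Marquis, & Schmidt, 2013; Hooker, 2013). Quist, de Colnet, Reps, and Laarman (2026) carry this out for larger groups of labels.

Handling several pending subproblems as one state is familiar from algorithms. The APPLY operator of Mateescu et al. (2008) takes a list as an argument. The CONVERTDOWN procedure of Lai et al. (2014) expands a conjunction on its least variable. Beame, Li, Roy, and Suciu (2013) record pending conjuncts in order to remove AND nodes from a circuit. Our deduction of minimality from uniqueness is the one used by Mateescu et al. (2008). What we add is that, along a pseudo tree, expanding a reduced list can be undone by inspecting labels, and that this is enough for canonicity.

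## 7. Conclusion

We proved that AOMDDs are canonical and minimal by running the OBDD induction on weighted lists. The induction step needs two facts: (1) a nonzero weight vector has one normalization, and (2) the children of a meta-node can be told apart from the rest of a list by their position in the pseudo tree. Both hold for constraint, probabilistic and cost networks, so one proof serves for all three.

## Appendix

### Proof of Proposition 1

Place each function in the *bucket* of the deepest variable of its scope, or of $X_1$ if the scope is empty. The set $context(X)\cup\{X\}$ contains every scope in the bucket of $X$, and also the context of every child of $X$.

For each $X$ and each assignment $y$ to its context, create a meta-node $[X,y]$. The weight of its arc for the value $a$ is the product of the bucket of $X$, evaluated at $(y,a)$. The list contains, for each child $Y$ of $X$, the meta-node $[Y,y']$ whose $y'$ agrees with $(y,a)$. As always, the list is dropped if the weight is $0$.

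By induction from the leaves, on assignments that extend $y$, the meta-node $[X,y]$ represents the product of the buckets of $X$ and of all variables below $X$. So the root arc $(1,\{[X_1,()]\})$ represents $F_{\mathcal M}$. Each variable has at most $k^{w_{\mathcal T}(\mathcal M)}$ meta-nodes. □

### Proof of Proposition 2

Each rule yields a diagram, by (S) in the case of redundancy, and none creates a meta-node. The first two rules replace a factor $f_u$ by an equal function. The third divides $f_u$ by $d$ and multiplies every arc that contains $u$ by $d$. So the represented function is preserved.

Let $N$ be the number of meta-nodes and $b_i$ the number of $X_i$-nodes that are not normal. The first two rules lower $N$. Normalizing an $X_i$-node lowers $b_i$ and leaves $N,b_n,\dots,b_{i+1}$ unchanged. Hence $(N,b_n,\dots,b_1)$ decreases lexicographically, and the process stops.

If no rule applies, there are no redundant or isomorphic meta-nodes. No weight vector is zero, since its meta-node would be redundant. Thus every meta-node is normal. □

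### Proof of Proposition 3

Write $X=X_i$, $e=(c,L)$ and $e|a=(c_a,L_a)$.

(a) The cofactor is an arc by (S). It is reduced because its meta-nodes are reachable from $e$, and their variables come after $X$. The function of a meta-node whose variable comes after $X$ does not involve $X$. So setting $X=a$ in $f_e$ affects only the factor of the $X$-node, if there is one, and turns it into $w_a\prod_{v\in M_a}f_v$. The result is $f_{e|a}$.

(b) If $L$ has no $X$-node, all the cofactors equal $e$.

Suppose that $L$ has an $X$-node $u$, with arcs $(w_a,M_a)$. Then $c\ne0$ and $(w_a)_a$ is normal, so $(c_a)_a=c\cdot(w_a)_a$ is nonzero. We recover $e$ from its cofactors in three steps.

1. The vector $(c_a)_a$ determines $c$ and every $w_a=c^{-1}c_a$, by (N).
2. The list $M_a$ is the part of $L_a$ below $X$. This is (S) when $c_a\ne0$, and both lists are empty when $c_a=0$.
3. The list $L\setminus\{u\}$ is the rest of $L_a$, for any $a$ with $c_a\neq0$, again by (S).

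Moreover, the cofactors are not all equal, since otherwise steps 1 and 2 would make $u$ redundant. So the cofactors show which of the two cases holds, and in each case they determine $e$. □

### Proof of Theorem 1

(a) An AOMDD for $F_{\mathcal M}$ exists by Propositions 1 and 2. For uniqueness we show, for $i=n+1$ down to $1$, that an arc of $\mathcal R_i$ is determined by its function.

This holds for $i=n+1$, because $(c,\emptyset)$ represents the constant $c$. Let $i\le n$, and let $e,e'\in\mathcal R_i$ represent the same function. For every value $a$, the arcs $e|a$ and $e'|a$ lie in $\mathcal R_{i+1}$ and represent the same function, by Proposition 3(a). They are equal by induction, so $e=e'$ by Proposition 3(b).

For $i=1$, this shows that any two AOMDDs for $F_{\mathcal M}$ have equal root arcs, and hence are isomorphic.

(b) By Proposition 2 the process ends in an AOMDD for $F_{\mathcal M}$, and by (a) there is only one.

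(c) By (b), any diagram $\mathcal G$ for $F_{\mathcal M}$ can be turned into the AOMDD without creating a meta-node. This settles the count for each variable.

It remains to consider the terminals. If the AOMDD uses **0**, so does $\mathcal G$, because the rules cannot produce a zero weight from nonzero ones. If the AOMDD uses **1**, then its root arc is not $(0,\emptyset)$, so by (a) there is an $x$ with $F_{\mathcal M}(x)\ne0$. Following $x$ down from the root of $\mathcal G$ meets only nonzero weights and ends at an empty list. Hence $\mathcal G$ uses **1** as well. □

### Proof of Corollary 1

By Theorem 1(a), the AOMDD depends only on $F_{\mathcal M}$ and $\mathcal T$. For the bound, apply Proposition 1 to an equivalent model of width $sw_{\mathcal T}(\mathcal M)$, and then use Theorem 1(c). □
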